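# A cube-root block-size threshold for recovering a dominant tensor component by coordinate ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

The components of an orthogonally decomposable third-order tensor maximize its trace over the $d\times d$ orthogonal matrices. Shalit and Chechik proposed to maximize this trace by rotating two columns at a time. We ask how many columns must be optimized together to find a dominant component from every starting point. For a component that carries at least a fixed share $\theta<4/5$ of the total weight and is at least 200 times heavier than each other component, the answer is $\Theta(d^{1/3})$.

For the lower bound we construct, for large $d$, a nondegenerate local maximum that misses the dominant component. It remains attracting under exact optimization of any $(1-\varepsilon)(d/3)^{1/3}$ columns. For the upper bound we show that a point which no block of $C_\theta d^{1/3}$ columns can improve has the dominant component as one of its columns. Without any gap between the weights, such a point still has constant correlation with every component of share at least $\theta$.

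## 1 Introduction

Moment methods reduce the learning of several latent variable models to the orthogonal decomposition of a third-order tensor (Anandkumar et al., 2014). Shalit and Chechik (2013) cast this decomposition as an optimization problem over orthogonal matrices, and solve it by coordinate ascent with Givens rotations. Their Theorem 3 states that the only stable stationary points are the true decompositions.

The proof of that theorem identifies the global maxima, but does not exclude other stable points. Such points could be fragile. A step of the algorithm maximizes over a whole circle of rotations, so it can jump out of a local maximum. A step that re-optimizes $k>2$ columns can jump further. This raises a quantitative question: **how large must the blocks be for coordinate ascent to be reliable?**

We answer this question, up to a constant factor, for the task of recovering one dominant component. No fixed block size suffices, even for an exactly decomposable tensor. The required size is of order $d^{1/3}$.

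Section 2 defines the block algorithm. Section 3 constructs a spurious attractor that survives up to block size $(1+o(1))(d/3)^{1/3}$, and no further. Section 4 proves the matching recovery guarantee. All results concern worst-case starting points, and the proofs are given in the appendices.

## 2 Block coordinate ascent on the orthogonal matrix manifold

### 2.1 Orthogonal tensor decomposition

Let $v_0,\dots,v_{d-1}$ be an orthonormal basis of $\mathbb R^d$, and let

$$T=\sum_a\lambda_a\,v_a\otimes v_a\otimes v_a,\qquad \lambda_a>0 .$$

The *share* of the component $v_a$ is $\lambda_a/\sum_b\lambda_b$. For $U$ in the orthogonal group $\mathcal O_d$, with columns $u_i$, the objective is

$$f(U)=\sum_iT(u_i,u_i,u_i)=\sum_{a,i}\lambda_a\langle v_a,u_i\rangle^3 .$$

Its maximum is $\sum_a\lambda_a$, attained exactly when the columns are the components in some order.

### 2.2 The block algorithm

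For a set $J$ of column indices, let $\mathcal O_J$ be the group of orthogonal matrices that fix $e_j$ for all $j\notin J$. Throughout, $2\le k\le d$.

> **Algorithm 1** Block coordinate maximization on $\mathcal O_d$
>
> **Input:** Tensor $T$, block size $k$, initial matrix $U_0\in\mathcal O_d$.
>
> **For** $t=0,1,2,\dots$
> 1. Draw a uniformly random set $J$ of $k$ indices.
> 2. Choose $O_t\in\operatorname{argmax}_{O\in\mathcal O_J}f(U_tO)$.
> 3. Set $U_{t+1}=U_tO_t$.

Swapping two columns does not change $f$. For $k=2$ the maximizer can therefore be taken to be a Givens rotation, which gives Algorithm 3 of Shalit and Chechik. For larger $k$ we grant the algorithm an exact solution of step 2, whatever its cost.

**Definition 1.** A point $U$ is *$k$-optimal* if $f(UO)\le f(U)$ whenever $|J|\le k$ and $O\in\mathcal O_J$. It is *$k$-stable* if, in addition, equality holds only for permutation matrices $O$, and the Riemannian Hessian of $f$ at $U$ is negative definite.

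A $k$-optimal point is critical, since the Givens directions span the tangent space.

**Lemma 1.** *Limit points of block ascent*

1. From any starting point, almost surely every accumulation point of Algorithm 1 is $k$-optimal.
2. Let $U_*$ be $k$-stable, and let $\mathcal P$ be the set of its column permutations. Then $\mathcal P$ has arbitrarily small neighborhoods that no exact update on at most $k$ columns can leave. Started there, Algorithm 1 converges to $\mathcal P$ almost surely.
3. If $U_*$ is $k$-stable for $T$, every symmetric tensor sufficiently close to $T$ has a $k$-stable point close to $U_*$.

## 3 A lower bound on the block size

Pairwise rotation methods for tensors go back to Comon (1994). Convergence of the iterates has been proved for several variants (Li et al., 2018; Li et al., 2026), but those results do not say that the limit is the true decomposition. For the sum of squared diagonal entries of a general symmetric tensor, Li et al. (2019) show that local optimality on all pairs, or all triples, of columns does not imply local maximality. Our point is a local maximum, the tensor is exactly decomposable, and the blocks grow with $d$.

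Fourth order with equal weights behaves differently. There every local maximum is global (Boumal, 2024; Jin, 2026).

**Theorem 1.** *A spurious attractor for small blocks*

Fix $\varepsilon\in(0,1)$, let $d$ be sufficiently large, and let $T$ have weights $(4d-5,1,\dots,1)$. There is a point $U_*\in\mathcal O_d$ with the following properties.

1. Every column satisfies $|\langle v_0,u_i\rangle|\le(d-1)^{-1/2}$, and $f(U_*)=\big(\tfrac15+O(d^{-1/2})\big)\max f$.
2. $U_*$ is $k$-stable for all $k\le(1-\varepsilon)(d/3)^{1/3}$.
3. $U_*$ is not $k$-optimal for any $k\ge(1+\varepsilon)(d/3)^{1/3}$.

The point is explicit. Put $n=d-1$. In the basis $(v_a)$,

$$U_*=\begin{pmatrix}-\eta/2&-\eta\mathbf 1^T\\ \eta\mathbf 1&I_n+b\mathbf 1\mathbf 1^T\end{pmatrix},\qquad \eta=\big(n+\tfrac14\big)^{-1/2},\qquad b=-\frac{1+\eta/2}{n}.\tag{1}$$

Looking for critical points among permutation-invariant matrices follows the use of symmetry by Arjevani et al. (2021) and Arjevani and Vinograd (2023) for least-squares tensor decomposition.

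The intuition for the exponent is as follows. The heavy component is spread almost evenly over all columns, so a block sees a fraction of about $k/d$ of its squared length. Gathering that part into one column gains about $4d(k/d)^{3/2}$. It also disturbs the light components at a cost of order one, and the two effects balance when $k\asymp d^{1/3}$.

By Lemma 1, the stability assertion in Theorem 3 of Shalit and Chechik fails, and blocks of size $o(d^{1/3})$ cannot restore it. Greedy, cyclic and adaptive choices of blocks are all trapped. The failure occurs on an open set of starting points and persists under small perturbations of $T$.

## 4 Recovery with larger blocks

We now show that no choice of weights gives a larger exponent for this kind of failure. The theorem assumes nothing about the Hessian.

**Theorem 2.** *Recovery of heavy components*

For every $\theta\in(0,1)$ there are constants $C_\theta,c_\theta>0$ with the following property. Let $T$ be as in Section 2.1, let $k\ge C_\theta d^{1/3}$, and let $U$ be $k$-optimal. Let $v_0$ be any component of share at least $\theta$.

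1. Some column satisfies $|\langle v_0,u_i\rangle|\ge c_\theta$.
2. If also $\lambda_0\ge200\lambda_a$ for all $a\ne0$, then $v_0$ is a column of $U$.

The difficulty is that $v_0$ may be spread over the columns at many different scales, and other components may cancel it on each scale. We first show, by randomly sparsifying a Householder reflection, that $T$ nearly vanishes on each band of scales. The sampling is in the spirit of Maurey's empirical method (Pisier, 1981). The first-order conditions then let us eliminate the bands one after another.

**Corollary 1.** *The block-size threshold*

Fix $0<\theta<4/5$. Consider the tensors in which $v_0$ has share at least $\theta$ and $\lambda_0\ge200\lambda_a$ for all $a\neq0$. Let $k_*(d)$ be the least block size for which Algorithm 1 almost surely achieves $\max_i\langle v_0,U_te_i\rangle\to1$, for every such tensor and every starting point. Then, as $d\to\infty$,

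$$(1-o(1))\,(d/3)^{1/3}\le k_*(d)\le\lceil C_\theta d^{1/3}\rceil .$$

The tensor of Theorem 1 belongs to this class for large $d$, so the corollary follows from Lemma 1 and the two theorems.

## 5 Conclusion

Block coordinate ascent needs blocks of order $d^{1/3}$ to recover a dominant component, in the sense of Corollary 1, from every starting point. Blocks of that order also suffice.

Several questions remain. Theorem 2 says nothing about components whose share tends to zero, and we do not know whether every $k$-stable point is a global maximum once $k\gg d^{1/3}$. The constant $3^{-1/3}$ is exact for the point (1), but we have not determined the constant in $k_*(d)$. Finally, we show only that a uniformly random start reaches the spurious attractor with positive probability, and that probability may be very small.

## A Proof of the lemma of section 2

**Proof of Lemma 1.** (1) Let $g(U)\ge0$ be the largest gain available from $U$ on a block of size $k$. This function is continuous, and vanishes exactly at the $k$-optimal points. The conditional expected gain at step $t$ is at least $g(U_t)/\binom dk$. Since $f$ is bounded, $\sum_t\mathbb E\,g(U_t)<\infty$. Hence $g(U_t)\to0$ almost surely.

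(2) Take a small closed neighborhood $N$ of $\mathcal P$ such that, on $N\setminus\mathcal P$, there are no critical points and $f<f(U_*)$. A limit of block maximizers is a block maximizer. By compactness and $k$-stability, every exact update from a point close enough to $\mathcal P$ therefore lands in $N$.

For small $\delta>0$, the set $\{U\in N:f(U)\ge f(U_*)-\delta\}$ consists of such points. It is invariant, because updates do not decrease $f$. By (1), the accumulation points are almost surely critical, so they lie in $\mathcal P$.

(3) For a nearby tensor, the implicit function theorem gives a critical point $U'$ near $U_*$ with negative definite Hessian. Its column permutations are the only critical points in $N$. The new objective does not attain its maximum over $N$ on the boundary, so it attains it exactly at these points. By the same compactness argument, exact updates from $U'$ land in $N$. Hence they only permute columns. ∎

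## B Proofs of theorems of section 3

From now on we take $v_a=e_a$, so that $f(U)=\sum_{a,i}\lambda_aU_{ai}^3$. We write $Q$ for the matrix $(U_{ai}^2)$. It is doubly stochastic, so $\|Q\|_{op}\le1$.

In this appendix, put

$$\Lambda=\lambda_0=4n-1,\qquad c=-\eta/2,\qquad s=\eta\sqrt n,\qquad e=(0,\mathbf 1)/\sqrt n .$$

Then $c^2+s^2=1$ and $1+nb=c$. Thus $U_*$ is a rotation in the plane of $e_0$ and $e$, and is the identity on $Z=\{e_0,e\}^\perp$.

**Lemma 2.** For large $n$, $U_*$ is a critical point with negative definite Hessian.

*Proof.* Let $S=\operatorname{diag}(\lambda)QU_*^T$. For skew-symmetric $\Omega$ put $X=\Omega U_*$. At $\tau=0$, the first two derivatives of $f(\exp(\tau\Omega)U_*)$ are $3\langle S,\Omega\rangle$ and $3H$, where

$$H=2\sum_{a,i}\lambda_a(U_*)_{ai}X_{ai}^2-\operatorname{tr}(\Omega^TS\Omega).$$

For $a\ge1$, using $\eta^2(n+\frac14)=1$,

$$S_{0a}=\Lambda\big(\tfrac14\eta^3+c\eta^2\big)=-\big(n-\tfrac14\big)\eta^3,\qquad S_{a0}=c\eta^2-\eta(1-\eta^2)=-\big(n-\tfrac14\big)\eta^3 .$$

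The lower right block of $S$ is $(1+2b)I_n$ plus a multiple of $\mathbf 1\mathbf 1^T$. So $S$ is symmetric, and $U_*$ is critical. We also have

$$S_{00}=-\Lambda\big(n+\tfrac18\big)\eta^3,\qquad e^TSe=n\eta^3+c(1-\eta^2)=\big(\tfrac n2+\tfrac38\big)\eta^3 .$$

Write $u\wedge v=uv^T-vu^T$. Every skew-symmetric matrix has the form

$$\Omega=\alpha\,e_0\wedge e+e_0\wedge p+e\wedge q+A,$$

with $p,q\in Z$ and $A$ skew-symmetric with range in $Z$. Then $X_{00}=\alpha s$. The rest of row 0 of $X$ is $\alpha ce+p$, and the rest of column 0 is $-\alpha ce-cp-sq$. The lower right block is $\alpha see^T+eq^T+(sp-cq)e^T+A$. Therefore

$$\begin{aligned}\sum_{a,i}\lambda_a(U_*)_{ai}X_{ai}^2={}&\Lambda cs^2\alpha^2-\Lambda\eta\big(c^2\alpha^2+\|p\|^2\big)+\eta\big(c^2\alpha^2+\|cp+sq\|^2\big)\\&+b\big(s^2\alpha^2+\|q\|^2+\|sp-cq\|^2+\|A\|_F^2\big)\\&+\tfrac1n\big(s^2\alpha^2+\|sp+(1-c)q\|^2\big),\\[4pt] \operatorname{tr}(\Omega^TS\Omega)={}&S_{00}\big(\alpha^2+\|p\|^2\big)+e^TSe\,\big(\alpha^2+\|q\|^2\big)+2\sqrt n\,S_{01}\langle p,q\rangle\\&+(1+2b)\big(\|p\|^2+\|q\|^2+\|A\|_F^2\big).\end{aligned}$$

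The coefficient of $\alpha^2$ in $H$ is exactly $-\eta^3(\frac38\Lambda+\frac n2+\frac78)=-2\eta$. Collecting the other terms gives

$$H=-2\eta\alpha^2-\|A\|_F^2-(4+o(1))\sqrt n\,\|p\|^2+(2+o(1))\langle p,q\rangle-(1+o(1))\|q\|^2 ,$$

where the $o(1)$ terms depend only on $n$. This form is negative definite for large $n$. ∎

The next lemma measures the cost of gathering the heavy component. For an orthogonal matrix $O$ indexed by $\{0,\dots,k\}$, define

$$D(O)=k-\sum_{a\ge1}\sum_iO_{ai}^3,\qquad \sigma_i=\sum_{a\ge1}O_{ai},\qquad \hat\sigma=\sigma/\sqrt k .$$

Note that $\hat\sigma=O^T\bar e$, where $\bar e=(0,1,\dots,1)/\sqrt k$. In particular $\|\hat\sigma\|=1$.

**Lemma 3.** As $k\to\infty$, uniformly over all $O$ with $D(O)\le3$,

$$\|\hat\sigma\|_3^3\le\tfrac{\sqrt3}{4}D(O)+o(1).$$

*Proof.* For $a\ge1$ let $\delta_a=1-\sum_iO_{ai}^3\ge0$ and $m_a=\max_iO_{ai}$. Then $m_a\ge1-\delta_a$. Call row $a$ *good* if $\delta_a\le k^{-1/2}$. At most $3\sqrt k$ rows are not good. A good row satisfies

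$$\delta_a\ge1-m_a^3-(1-m_a^2)^{3/2}=(3-o(1))(1-m_a).$$

The largest entries of the good rows exceed $1/\sqrt2$, so they lie in distinct columns. Let $B$ be the submatrix on these rows and columns, ordered so that its diagonal is $(m_a)$. Since $\|B\|_{op}\le1$, the matrix $I-(B+B^T)/2$ is positive semidefinite. Its norm is at most its trace, which is at most $D/3+o(1)$.

Let $g'$ and $g$ be the normalized indicator vectors of the rows and of the columns of $B$. Since $\|g'-\bar e\|=o(1)$,

$$\gamma:=\langle\hat\sigma,g\rangle=g'^TOg+o(1)\ge1-D/3-o(1).$$

Also $\|g\|_3=o(1)$, so $\|\hat\sigma\|_3\le\|\hat\sigma-\gamma g\|+o(1)=\sqrt{1-\gamma^2}+o(1)$. Finally, $(1-\gamma)(1+\gamma)^3\le27/16$ on $[-1,1]$. This gives $(1-\gamma^2)^{3/2}\le\frac{3\sqrt3}4(1-\gamma)$, and the lemma follows. ∎

**Proof of Theorem 1.** (1) The correlations are read off from (1). Row 0 contributes $S_{00}=O(\sqrt n)$ to $f$, and each other row contributes $1+O(1/n)$. The maximum of $f$ is $5n-1$.

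(2) Set $k=\lfloor(1-\varepsilon)(d/3)^{1/3}\rfloor$. Enlarging the block and using the symmetry of $U_*$, it suffices to treat $J=\{0,\dots,k\}$. Put $F(O)=f(U_*O)$ for $O\in\mathcal O_J$, viewed as a matrix of order $k+1$. In view of Lemma 2, we must show that every maximizer of $F$ is a permutation matrix.

*The objective on the block.* Let $y$ be a unit vector supported on $J$. With $\varsigma=\sum_{a\ge1}y_a$ and $w=\eta y_0+b\varsigma$, we have

$$T(U_*y,U_*y,U_*y)=\sum_{a\ge1}y_a^3+\Psi(y_0,\varsigma),$$

$$\Psi(y_0,\varsigma)=-\Lambda\eta^3(y_0/2+\varsigma)^3+3w(1-y_0^2)+3w^2\varsigma+nw^3 .$$

Hence $F=\text{const}-D+\Phi$, where $\Phi(O)=\sum_i\Psi(O_{0i},\sigma_i)$.

All coefficients of the cubic polynomial $\Psi$ are $O(\eta)$, and that of $\varsigma^3$ is $-4\eta+O(\eta^3)$. Each other monomial, summed over the columns, is at most $\sum_i(1+\sigma_i^2)=2k+1$ in absolute value. Since $\eta k\to0$,

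$$F(O)-F(I)=-D(O)-4\eta k^{3/2}\sum_i\hat\sigma_i^3+o(1).\tag{2}$$

*Maximizers are close to signed permutations.* Let $O$ maximize $F$. We have $4\eta k^{3/2}\to\frac4{\sqrt3}(1-\varepsilon)^{3/2}$, so (2) gives $D\le3$. Lemma 3 then gives $D\le(1-\varepsilon)^{3/2}D+o(1)$. Thus $D=o(1)$.

Permute the columns so that the largest entry of each row $a\ge1$ is on the diagonal. The squared distances of these rows from $e_a$ sum to at most $2D$. Also,

$$2(1-|O_{00}|)\le2(1-O_{00}^2)=2\sum_{a\ge1}O_{a0}^2\le4D.$$

So $O=E+\Delta$, where $E=\operatorname{diag}(\pm1,1,\dots,1)$ and $r=\|\Delta\|_F$ satisfies $r^2\le6D=o(1)$.

*Local analysis.* Regard $\Phi$ as a polynomial in the matrix entries, and let $\Gamma=\nabla\Phi(E)$. Passing from $E$ to $O$ moves row 0 by at most $r$ and moves $\sigma$ by at most $\sqrt k\,r$. Hence

$$\Phi(O)-\Phi(E)=\langle\Gamma,\Delta\rangle+O\big(\eta kr^2+\eta k^{3/2}r^3\big)=\langle E\Gamma,E\Delta\rangle+o(1)\,r^2 .$$

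The entries of $\Gamma$ are $O(\eta)$, so $\|\Gamma\|_{op}=o(1)$. By orthogonality of $O$, the symmetric part of $E\Delta$ is $-\frac12\Delta^T\Delta$. Its contribution to the inner product is therefore $o(1)\,r^2$. Writing $W$ for the skew-symmetric part of $E\Gamma$, and using $D(E)=0$, we obtain

$$F(O)\le F(E)-r^2/7+\|W\|_F\,r.\tag{3}$$

The entries $\Gamma_{ai}$ with $a,i\ge1$ are all equal. So $W$ is supported on row 0 and column 0, and $\|W\|_F=O(\eta\sqrt k)$.

Suppose that $E\ne I$. Column 0 of $U_*$ contributes $(n-\Lambda/8)\eta^3=\eta/2$ to $f$, so $F(E)=F(I)-\eta$. Then (3) gives $F(O)\le F(I)-\eta+O(\eta^2k)<F(I)$, a contradiction.

Hence $E=I$. Since $U_*$ is critical and $\nabla D(I)$ is diagonal, $W=0$. Now (3) forces $r=0$.

(3) Take $k=\lceil(1+\varepsilon/2)(d/3)^{1/3}\rceil$. For large $d$, the block $\{0,\dots,k\}$ has fewer than $(1+\varepsilon)(d/3)^{1/3}$ columns, and (2) still holds. Let $O$ be the rotation in the plane of $e_0$ and $\bar e$ for which $\hat\sigma=\frac12\bar e-\frac{\sqrt3}2e_0$. Then $D=\frac32+o(1)$ and $\sum_i\hat\sigma_i^3=-\frac{3\sqrt3}8+o(1)$. By (2),

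$$F(O)-F(I)\to\tfrac32\big((1+\varepsilon/2)^{3/2}-1\big)>0 .\qquad∎$$

## C Proofs of theorems of section 4

Normalize $\sum_a\lambda_a=1$, and let $U$ be $k$-optimal. Define

$$\tilde T(x,y,z)=\sum_a\lambda_a(Ux)_a(Uy)_a(Uz)_a,\qquad \omega_j=\sum_a\lambda_aU_{aj}^2,\qquad\|\xi\|_\lambda^2=\sum_a\lambda_a\xi_a^2 .$$

Then $\sum_j\omega_j=1$, and $\sum_a\lambda_a|U_{aj}|\le\sqrt{\omega_j}$ by Cauchy–Schwarz. We abbreviate $\tilde T(y,y,y)$ to $\tilde T(y)$. For a set $L$ of columns, $x_L$ denotes $x$ with its entries outside $L$ set to zero.

Since $U$ is critical,

$$\tilde T(e_i,e_i,e_j)=\tilde T(e_i,e_j,e_j)\quad\text{for all }i,j.\tag{4}$$

For the reflection $R_h=I-2hh^T/\|h\|^2$, expanding the cubes gives

$$f(UR_h)-f(U)=-\frac{6A_1}{\|h\|^2}+\frac{12A_2}{\|h\|^4}-\frac{8\,\tilde T(h)\sum_jh_j^3}{\|h\|^6},\tag{5}$$

where

$$A_1=\sum_a\lambda_a(Uh)_a(Qh)_a,\qquad A_2=\sum_a\lambda_a(Uh)_a^2\sum_jU_{aj}h_j^2 .$$

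The difference (5) is nonpositive whenever $h$ has at most $k$ nonzero entries.

Let $\mu(L)\in[0,1]$ be the maximum of $\tilde T(y)$ over unit vectors supported on $L$, with $\mu(\emptyset)=0$.

**Lemma 4.** Suppose that $\beta\ge1/d$ and $\omega_j\le\beta$ for all $j\in L$. Then, with an absolute implied constant,

$$\mu(L)^8=O\Big(\beta+\frac{\beta|L|}k+\frac d{k^3}+\frac1k\Big).$$

*Proof.* Let $\hat y$ attain $\mu=\mu(L)$, and put $y=\mu\hat y$. Then $\|y\|\le1$ and $\tilde T(y)=\mu^4$. The Lagrange condition gives $y_j=\tilde T(\hat y,\hat y,e_j)$ for $j\in L$, so $|y_j|\le\sqrt{\omega_j}$.

*Sparsification.* Let $p_j=\min(1,k\omega_j/20)$. Independently for each $j$, set $z_j=y_j/p_j$ with probability $p_j$, and $z_j=0$ otherwise. Then $\mathbb Ez=y$ and $\operatorname{Var}z_j\le20/k$. It follows that

$$\mathbb E|\operatorname{supp}z|\le\frac k{20},\qquad \mathbb E\|z\|^2\le1+\frac{20|L|}k,\qquad \mathbb E\sum_j\omega_j|z_j|\le\sqrt\beta,$$

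$$\mathbb E\|U(z-y)\|_\lambda^2\le\frac{20}k,\qquad \mathbb E\|Q(z-y)\|_\lambda^2\le\frac{20}k .$$

By Markov's inequality, some outcome has all five quantities at most ten times these bounds. Fix such a $z$.

Choose a column $i$ with $\omega_i\le1/d$, and set

$$K=4\sqrt{10(1+20|L|/k)},\qquad h=z-Ke_i .$$

The vector $h$ has at most $k/2+1\le k$ nonzero entries. Since $\|z\|\le K/4$, we have $\frac34K\le\|h\|\le\frac54K$ and $-\sum_jh_j^3\ge K^3/3$. So (5) implies

$$\tilde T(h)\le O\big(K|A_1|+|A_2|/K\big).\tag{6}$$

*The error terms.* We have $K^2=O(d/k)$, and hence $K\omega_i\le K^2\omega_i=O(1/k)$. Put $\xi=U(h-y)$. Both $\|Ue_i\|_\lambda^2$ and $\|Qe_i\|_\lambda^2$ are at most $\omega_i$, and $\|Qy\|_\infty\le\sqrt\beta$. Therefore

$$\|\xi\|_\lambda=O(k^{-1/2}),\qquad\|Qh\|_\lambda\le\sqrt\beta+O(k^{-1/2}).$$

Using $|(Uh)_a|\le1+|\xi_a|$, and $\omega_j\le\beta$ on the support of $h$, we get

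$$|A_1|\le\sum_j\omega_j|h_j|+\|\xi\|_\lambda\|Qh\|_\lambda=O\big(\sqrt\beta+1/k\big),$$

$$|A_2|\le2\sum_jh_j^2\sqrt{\omega_j}+2\|\xi\|_\lambda^2\|h\|^2=O\big(K^2(\sqrt\beta+1/k)\big).$$

Since $\|Uy\|_\infty\le1$ and $\|\xi\|_\infty=O(K)$, we also have

$$|\tilde T(h)-\tilde T(y)|\le3\|\xi\|_\lambda+(3+\|\xi\|_\infty)\|\xi\|_\lambda^2=O\big(k^{-1/2}+K/k\big).$$

With (6), this gives $\mu^4=O(K\sqrt\beta+K/k+k^{-1/2})$. Squaring proves the lemma. ∎

**Proof of Theorem 2.** Let $x$ be row 0 of $U$, so that $\|x\|=1$ and $Ux=e_0$. We argue by contradiction, along a sequence of counterexamples with $k/d^{1/3}\to\infty$. Since $k\le d$, also $d\to\infty$.

(1) Here the sequence can be chosen so that $\|x\|_\infty\to0$.

*Choice of bands.* Put $\beta_0=\max(\|x\|_\infty,d^{-1/4})$ and $\beta_4=0$. For $l=1,2,3$, choose $\beta_l\in[d^{-l/4-1/20},\,d^{-l/4}]$ so that

$$G_l=\{j:\beta_l/\log d<\omega_j\le\beta_l\}\quad\text{satisfies}\quad\|x_{G_l}\|\to0 .$$

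This is possible because the number of disjoint intervals $(\beta/\log d,\beta]$ with $\beta$ in that range tends to infinity. Partition the columns into

$$L_0=\{j:\omega_j>\beta_0\},\qquad L_l=\{j:\beta_l<\omega_j\le\beta_{l-1}\}\quad(1\le l\le4).$$

We have $|L_l|\le1/\beta_l$ for $l\le3$, and $|L_4|\le d$. Thus $\beta_{l-1}|L_l|\le d^{3/10}=o(k)$ for $l\geq1$, and Lemma 4 gives $\mu(L_l)\to0$.

We prove by induction that $\|x_{L_l}\|\to0$ for every $l$, which contradicts $\|x\|=1$. The base case is $\|x_{L_0}\|^2\le\|x\|_\infty^2/\beta_0\to0$.

*The induction step.* Let $L=L_l$ with $l\ge1$, and let $\rho_a$ be row $a$ of $U$ restricted to $L$. Consider the linear functional

$$\varphi(y)=\sum_{j\in L}\tilde T(e_j,e_j,y)=\sum_a\lambda_a\|\rho_a\|^2(Uy)_a .$$

It satisfies $|\varphi(y)|\le\|y\|$ and $\varphi(x)=\lambda_0\|x_L\|^2\ge\theta\|x_L\|^2$. So it suffices to show that $\varphi(x)\to0$.

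Split $x$ into its restrictions to the earlier bands, to $L$, to $G_l$, and to $F=\{i:\omega_i\le\beta_l/\log d\}$. The last two pieces are absent when $l=4$. The earlier bands and $G_l$ contribute $o(1)$, because those pieces have norm $o(1)$.

For the piece on $F$, use (4) and $x_i^2\le\omega_i/\theta$:

$$|\varphi(x_F)|=\Big|\sum_{i\in F}x_i\,\tilde T(\mathbf 1_L,e_i,e_i)\Big|\le\sqrt{|L|}\sum_{i\in F}|x_i|\,\omega_i\le\sqrt{\frac{|L|\beta_l}{\theta\log d}}\to0 .$$

It remains to bound $\varphi(x_L)=\operatorname{tr}A$, where

$$A=\sum_a\lambda_a(Ux_L)_a\,\rho_a\rho_a^T$$

is the matrix of the form $\tilde T(\cdot,\cdot,x_L)$ on $\mathbb R^L$. By polarization, $\|A\|_{op}=O(\mu(L))\to0$.

Fix $\delta>0$. The terms with $\lambda_a\le\delta$ sum to a matrix $A'$ whose nuclear norm is at most $(\sum_{\lambda_a\le\delta}\lambda_a^2)^{1/2}\le\sqrt\delta$. The matrix $A-A'$ has rank at most $1/\delta$. With $\Pi$ the orthogonal projection onto its range,

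$$|\operatorname{tr}A|=|\operatorname{tr}(\Pi A)+\operatorname{tr}((I-\Pi)A')|\le\|A\|_{op}/\delta+\sqrt\delta .$$

Since $\delta$ is arbitrary, $\operatorname{tr}A\to0$. This completes the induction.

(2) Now assume that $\lambda_a\le\lambda_0/200$ for $a\ne0$, and that $v_0$ is never a column along the sequence. Let $J=\{j:\omega_j>d^{-1/4}\}$, so that $|J|\le d^{1/4}\le k$. Split the other columns into three bands at the values $\omega_j=d^{-1/2}$ and $\omega_j=d^{-3/4}$. Lemma 4 gives $\mu(L)\to0$ for each of these bands.

*Most of $x$ lies in $J$.* For a band $L$ put $M=\|x_L\|^2$. Then $(Ux_L)_0=M$ and $\|Ux_L\|^2=M$, so

$$\mu(L)\ge\tilde T(x_L)\ge\lambda_0\big(M^3-M^{3/2}/200\big).$$

Since $\lambda_0\ge\theta$, we get $\limsup M\le200^{-2/3}<0.03$. Eventually, then, $M_J=\|x_J\|^2\ge0.91$.

*One entry is large.* Apply a reflection supported on $J$ that sends $x_J$ to a positive multiple of a coordinate vector, or do nothing if it already is one. Row 0 gains $\lambda_0(M_J^{3/2}-\sum_{j\in J}x_j^3)$.

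Formula (5) holds row by row. Taking $\|h\|=1$ and using $\|Q\|_{op}\le1$, the other rows together lose at most $(6+12+8)\lambda_0/200=0.13\lambda_0$. By $k$-optimality, $\sum_{j\in J}x_j^3\ge M_J^{3/2}-0.13$. The largest entry $m=x_i$ on $J$ therefore satisfies

$$m\ge\sqrt{M_J}-0.13/M_J>0.8 .$$

*That entry equals one.* Put $\zeta=\sqrt{1-m^2}<0.6$. For $j\ne i$, equation (4) reads

$$\lambda_0\big(m^2x_j-mx_j^2\big)=\sum_{a\ne0}\lambda_a\big(U_{ai}Q_{aj}-U_{ai}^2U_{aj}\big).$$

Take Euclidean norms over $j\ne i$. Since $\sum_{j\ne i}x_j^2=\sum_{a\ne0}U_{ai}^2=\zeta^2$, we obtain

$$m(m-\zeta)\,\zeta\le(1+\zeta)\,\zeta/200 .$$

Here $m(m-\zeta)>0.16$, so $\zeta=0$. Thus $u_i=v_0$, a contradiction. ∎
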